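# TrustFit: Sharp Convergence Guarantees for Federated Learning with an Untrusted Malicious-Client Detector

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defenses for Federated Learning (FL) try to detect malicious clients, but their guarantees do not reflect how well the detection works. The convergence bound of G²uardFL keeps a noise term and a heterogeneity term even when every client is classified correctly. Byzantine-robust optimizers remove the noise term, but their error floor is set by the number of malicious clients.

We present TrustFit, an aggregation method that can follow any detector and tolerates arbitrary messages from a minority of clients, under client sampling and local training. Its floor is governed by the *misclassified* clients. Let $\Phi$ be the detector's heterogeneity-weighted error, and let $\Phi_K$ be the floor without a detector. In gradient norm, the floor is at most $\Phi$ if this error is known, at most $2\Phi$ if it is unknown, and at most $2\Phi_K$ if the detector fails completely. None of these three constants can be lowered in general. The vanishing terms match those of the state-of-the-art optimizer DeMoA, up to a logarithm in a lower-order term.

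## 1. Introduction

In FL, a server trains a model from updates computed by clients whose data it never sees. Compromised clients can therefore submit poisoned updates. A common response is to run a detector and discard the updates it flags. G²uardFL, due to Yu et al. [1], does this by clustering an attributed client graph, and comes with a convergence theorem.

However, detectors make mistakes, and an attacker can try to cause them. A useful guarantee should improve as the detector improves and survive when it fails.

**Table 1.** Non-vanishing part of the squared gradient norm, up to constants. Here $\delta=K/M$ is the malicious fraction, kept away from $1/2$, and $k$ is the number of misclassified clients. $D$ and $\Gamma$ are per-client and mean-square heterogeneity bounds, $\zeta^2$ is the gradient variance, and $E$ is the number of local steps.

| Result | Malicious behavior | Client sampling | Floor |
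|---|---|---|---|
| G²uardFL [1] | runs SGD | yes | $\lvert\mathcal C^+\cup\mathcal C^-\rvert D^2+\zeta^2$ |
| FedRo [2] | arbitrary | benign majority in every round | $\delta(\Gamma^2+\zeta^2/E)$ at best |
| DeMoA [3] | arbitrary | yes | $\delta\Gamma^2$ |
| Peng et al. [4] | label poisoning | no | $\delta^2D^2$ at best |
| TrustFit, per-client bound | arbitrary | yes | $\min\{k/M,\delta\}^2D^2$ |
| TrustFit, mean-square bound | arbitrary | yes | $\min\{k/M,\delta\}\,\Gamma^2$ |

**Deficiencies of Existing Guarantees.** The bound in [1] charges every accepted client, including correctly accepted benign ones. It also requires malicious clients to train by SGD. Byzantine-robust analyses [2, 3, 5, 6] allow arbitrary attacks. They do not use a detector, so they are subject to the $\Omega(\delta\Gamma^2)$ lower bound of [7].

**Our Key Idea.** We explain each update as a common vector plus a deviation of permitted size. A convex program chooses the explanation with the smallest trust-weighted residual and penalizes deviations that do not cancel. A misclassified client can then move the answer only in proportion to its permitted deviation. A second copy of the program ignores the detector and limits the damage when the detector fails.

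**Our Contributions.**

- We prove a convergence bound for every detector and every attack (Theorem 1). It has no noise floor, and it has no floor at all when detection is correct.
- We prove that the floor is sharp, including its constants, under the per-client assumption of [1]. Under the mean-square assumption it is order-optimal for $\delta$ bounded away from $1/2$ (Theorem 2).
- We derive explicit rates, and show that a detector slightly better than chance on each client removes the floor (Corollaries 1 and 2).

## 2. Background

### 2.1 Federated Learning

The set $\mathcal C$ of $M$ clients consists of an unknown benign set $\mathcal H$ and a malicious set $\mathcal B$, with $|\mathcal B|\le K<M/2$. The objective is
$$F=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}F_i .$$

In round $r=1,\dots,R$, the server draws a fresh uniform cohort of $m$ clients and sends them the model $G^{r-1}$. A benign client takes $E$ SGD steps with learning rate $\lambda$ and obtains $W_i^r$. Its *report* is the average of the $E$ stochastic gradients, which equals $(G^{r-1}-W_i^r)/(\lambda E)$. We also allow $\lambda=0$, in which case the report is a mini-batch gradient. We write
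$$T=ER,\qquad \chi=\frac{M}{M-2K},\qquad \mathcal G^2=\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(G^{r-1})\|^2 .$$

### 2.2 The Guarantee of G²uardFL

In each round G²uardFL selects a presumed benign set $\mathcal C^+$ and a presumed malicious set $\mathcal C^-$. Take $\lambda=m^{1/2}/(8LT^{1/2})$, $E\le T^{1/4}/m^{3/4}$ and $T$ sufficiently large. In the notation of Section 6, Theorem 1 of [1] states that
$$\mathcal G^2\le\frac{20L\Delta}{T^{1/2}m^{3/2}}+\frac{21m+11}{4m}\sum_{i\in\mathcal C^+}D_i^2+\frac{m+1}{4m}\sum_{i\in\mathcal C^-}D_i^2+\frac{\zeta^2}{4}.\tag{1}$$
We use this statement only for comparison.

## 3. Threat Model and Design Goals

### 3.1 Threat Model

**Attacker Knowledge and Abilities.** Malicious clients may collude and report arbitrary vectors. They know the algorithm and see all past and current reports, but not future randomness. Missing reports are replaced by zero.

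**Defender Knowledge and Abilities.** The server has no data. It knows $K$ and the constants in Assumptions 1–3 of Section 6. In particular, it assigns each client a heterogeneity tolerance $D_i\ge0$, which malicious clients need not respect.

A *detector* supplies a trust vector $\omega\in[0,1]^M$. For G²uardFL, $\omega_i$ could be the fraction of client $i$'s recent reports placed in $\mathcal C^+$, or the indicator of a positive benign score. We assume nothing about its accuracy. It may depend on the current reports and may even be chosen by the attacker.

### 3.2 Our Design Goals

Let $\varepsilon_i=|\omega_i-\mathbf 1_{\mathcal H}(i)|$ be the detector's error on client $i$. Define
$$k(\omega)=\sum_{i\in\mathcal C}\varepsilon_i,\qquad \Phi(\omega)=\frac{\sum_{i\in\mathcal C}\varepsilon_iD_i}{|\mathcal H|-k(\omega)},\qquad \Phi_K=\frac{\max_{|U|=K}\sum_{i\in U}D_i}{M-2K}.$$
We use $\Phi(\omega)$ only when $k(\omega)\le K$. In that case its denominator is at least $M-2K$, and $\Phi(\omega)\le\Phi_K$. The server can compute $\Phi_K$, but not $k(\omega)$ or $\Phi(\omega)$.

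**Effectiveness.** The floor should be proportional to $\Phi(\omega)$.

**Robustness.** The floor should be $O(\Phi_K)$ for every $\omega$, even if malicious clients dominate some cohorts.

## 4. TrustFit: Overview

TrustFit leaves local training unchanged and treats the detector as a black box. It replaces the clipping and aggregation steps by three modules.

**Report Collection** holds the model fixed for a phase of several rounds and averages each client's reports.

**Trust-Weighted Fitting** estimates $\nabla F$ from these averages and the trust vector.

**Safeguarded Update** projects the estimate onto a ball around a detector-free estimate and takes a gradient step.

## 5. TrustFit: Detailed Algorithms

The parameters are an integer $b\ge1$ and a number $\tau\in[0,\Phi_K]$. The latter is a guess of $\Phi(\omega)$, with default value $0$. Set
$$\ell=\Big\lceil\frac{2M}{m}(b+\ln M)\Big\rceil,\quad \sigma=\frac{\zeta}{\sqrt{bE}},\quad Q=\sqrt M(\Gamma+\sqrt2\,\sigma),\quad \rho=\Phi_K+\frac{2\sqrt{2K}\,Q}{M-2K}.$$

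### 5.1 Report Collection

There are $S=\lfloor R/\ell\rfloor$ phases of $\ell$ rounds. The server broadcasts $x_s$ throughout phase $s$, with $x_1=G^0$. It broadcasts $x_{S+1}$ in any remaining rounds.

A phase is *complete* if every client is selected at least $b$ times. In that case, let $g_i$ be the average of client $i$'s first $b$ reports in the phase. Otherwise set $x_{s+1}=x_s$.

### 5.2 Trust-Weighted Fitting

Let $\operatorname{Fit}(\omega,\tau)$ be the $z$-component of a minimizer of
$$\min_{z,\,y_1,\dots,y_M}\ \sum_i\omega_i\|g_i-z-y_i\|+\Big\|\sum_i\omega_iy_i\Big\|\quad\text{subject to}\quad\sum_i(\|y_i\|-D_i-\tau)_+^2\le Q^2.\tag{2}$$
If $\omega\ne0$, a minimizer exists because $y$ ranges over a compact set and the objective is coercive in $z$. If $\omega=0$, return $0$. Ties are broken by any fixed measurable rule.

Problem (2) is a second-order cone program. It can be solved in the span of the $g_i$, since projecting onto that span increases none of the norms involved.

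### 5.3 Safeguarded Update

After a complete phase, the server obtains $\omega^s$ from the detector and computes
$$z_1=\operatorname{Fit}(\omega^s,\tau),\qquad z_0=\operatorname{Fit}(\mathbf 1,\Phi_K).$$
Let $v_s$ be the projection of $z_1$ onto the ball of radius $\rho$ around $z_0$. The new model is $x_{s+1}=x_s-v_s/L$.

## 6. Convergence Analysis

Our assumptions concern benign clients only.

**Assumption 1.** Each $\nabla F_i$, $i\in\mathcal H$, is $L$-Lipschitz, and $F(G^0)-\inf F\le\Delta$.

**Assumption 2.** Benign stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\zeta^2$.

**Assumption 3.** For every $x$,
$$\sum_{i\in\mathcal H}\big(\|\nabla F_i(x)-\nabla F(x)\|-D_i\big)_+^2\le M\Gamma^2 .$$

With $\Gamma=0$, Assumption 3 is the per-client assumption of [1]. With all $D_i=0$, it is the usual mean-square assumption.

Define
$$\Psi(\omega)=\begin{cases}\max\{\tau,\ 2\Phi(\omega)-\tau\},&k(\omega)\le K,\\ 2\Phi_K,&k(\omega)>K.\end{cases}$$
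For random variables $X_s$ attached to the phases, write
$$\langle X\rangle=\frac\ell R\sum_{s=1}^S\mathbb E[X_s\mid\text{phase }s\text{ is complete}].$$
Let $\bar\Psi=\langle\Psi(\omega)^2\rangle^{1/2}$ and $\bar k=\langle\min\{k(\omega),K\}\rangle$. For every detector, $\bar\Psi\le2\Phi_K$ and $\bar k\le K$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\theta:=8\chi\lambda EL<1$. For every attack, every detector and every $R\ge1$, TrustFit satisfies*
$$\begin{aligned}(1-\theta)\,\mathcal G\le{}&\bar\Psi+6\chi\Gamma\sqrt{\frac{\bar k}{M}}\\&+2\sqrt{\frac{L\Delta\ell}{R}}+18\chi\zeta\sqrt{\frac{1+\bar k}{MbE}}+\theta\Big(\bar D+\Gamma+\frac{\zeta}{\sqrt E}\Big),\end{aligned}\tag{3}$$
*where $\bar D=\frac1M\sum_iD_i$.*

The proof is in Appendix A. The first line of (3) is the floor. The second line vanishes with suitable parameters. To state the rates, put
$$\epsilon_1=\chi\zeta\sqrt{\frac{L\Delta}{mT}},\qquad \epsilon_2=\frac{L\Delta M\ln(3M)}{mR},\qquad b_\kappa=\max\Big\{1,\Big\lceil\frac{\chi\zeta}{M}\sqrt{\frac{(1+\kappa)mR}{EL\Delta}}\Big\rceil\Big\}.$$

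**Corollary 1.** *Let $\lambda=0$. The following hold with absolute constants.*

*(a) If $b=b_K$, then*
$$\mathcal G\le\bar\Psi+6\chi\Gamma\sqrt{\bar k/M}+O\Big(\big(\sqrt{1+K}\,\epsilon_1+\epsilon_2\big)^{1/2}\Big).$$

*(b) If $b=b_0$, $\Gamma=0$ and $D_{\min}=\min_iD_i>0$, then*
$$\mathcal G^2=O\big(\bar\Psi^2+\epsilon_1+\epsilon_2+M^2\epsilon_1^2/D_{\min}^2\big).$$

In (b), the last two terms are $O(1/R)$. For bounded $\chi$, the leading stochastic term $\epsilon_1$ is optimal even without attackers. Indeed, Arjevani et al. [8] show that for $\epsilon\le c\sqrt{L\Delta}$, with $c$ an absolute constant, every randomized algorithm needs $\Omega(L\Delta\zeta^2/\epsilon^4)$ stochastic gradients to reach $\mathbb E\|\nabla F\|\le\epsilon$ in sufficiently high dimension.

One can also keep the $\lambda$ and $E$ used in (1). Then $\theta\le\chi(mT)^{-1/4}$ and $R\ge T^{3/4}$. For $\Gamma=0$, $b=b_K$ and fixed problem constants, (3) becomes
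$$\mathcal G\le\bar\Psi+O(T^{-1/4}).$$
Compared with (1), the noise floor is gone. When $\tau=0$ and $k(\omega)\le K$, correctly classified clients no longer contribute to the floor.

**Corollary 2.** *Suppose each report receives a binary label that is correct with probability at least $1/2+\gamma$, conditionally on the cohorts and on that client's earlier labels. Let $\omega_i^s$ be the majority of the client's first $b$ labels in phase $s$. Take $\lambda=\tau=0$ and $b=\max\{b_0,\lceil\ln(MR)/(2\gamma^2)\rceil\}$. Then*
$$\mathcal G^2=O\Big(\epsilon_1+\frac{L\Delta M\ln(3MR)}{m\gamma^2R}+\frac{\Phi_K^2+\chi^2\Gamma^2/M}{R}\Big).$$

Both corollaries are proved in Appendix B.

We next show that the floor is sharp. The *error* of a protocol with output $\hat G$ is $(\mathbb E\|\nabla F(\hat G)\|^2)^{1/2}$. For a uniformly random iterate it equals $\mathcal G$.

**Theorem 2.** *In each case below there are two one-dimensional quadratic FL systems that satisfy Assumptions 1–3 with $\zeta=0$ and have the same constant trust vector $\omega$. The errors $\mathcal E,\mathcal E'$ of any protocol in these systems, after any number of rounds, satisfy the stated inequality.*

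*(a) Let $\Gamma=0$, and let the benign sets $\mathcal H,\mathcal H'$ have equal size, at least $M-K$. Take $\omega=(\mathbf 1_{\mathcal H}+\mathbf 1_{\mathcal H'})/2$, so that $\Phi(\omega)$ has a common value $\Phi$ in both systems. If $D_i\ge2\Phi$ on $\mathcal H\cap\mathcal H'$, then*
$$\max\{\mathcal E,\mathcal E'\}\ge\Phi.$$

*(b) Let $\Gamma=0$ and $M=2K+1\ge3$. For suitable $D_i$, both systems have $k(\omega)\le K$, the first has $\Phi(\omega)=0$, the second has $\Phi(\omega)=\Phi>0$, and*
$$\mathcal E+\mathcal E'\ge(2-1/K)\,\Phi.$$

*(c) Let $\Gamma=0$, all $D_i=D$ and $K\le M/3$. The detector is perfect in the first system, and*
$$\mathcal E+\mathcal E'\ge2\Phi_K.$$

*(d) Let all $D_i=0$, and let $1\le k\le\min\{K,M/3\}$ be an integer. Both systems have $k(\omega)=k$, and*
$$\max\{\mathcal E,\mathcal E'\}\ge\Gamma\sqrt{k/(2M)}.$$

The proof is in Appendix C. Each part matches a feature of Theorem 1.

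- By (a), the floor $\Phi$ obtained with $\tau=\Phi$ is exactly optimal.
- By (b), a protocol with floor $\tau$ at $\Phi(\omega)=0$ must pay $(2-1/K)\Phi-\tau$ elsewhere. So the factor $2$ in $2\Phi-\tau$ is the best absolute constant.
- By (c), zero floor under a perfect detector forces a worst-case floor of $2\Phi_K$. TrustFit attains this pair with $\tau=0$.
- By (d), the $\Gamma$ term has the right order for bounded $\chi$.

## 7. Discussion

**Advantages over other guarantees.** Take the default population of [1], with 200 clients of which 50 are malicious, and let all $D_i=D$. The squared floor in (1) exceeds $5|\mathcal C^+|D^2+\zeta^2/4$. By Theorem 2(c), no detector-free protocol can guarantee less than $D^2/4$. With ten misclassified clients and $\tau=0$, TrustFit guarantees $D^2/49$. It guarantees $D^2$ however badly the detector fails.

For $E=1$, the vanishing terms of DeMoA include $\zeta\sqrt{(1+K)L\Delta/(mR)}+L\Delta M/(mR)$, up to constants. For bounded $\chi$, Corollary 1(a) has the same terms, with an extra $\ln(3M)$ on the second. It replaces the floor $\Gamma^2K/M$ by $\Gamma^2\bar k/M$. DeMoA also allows heterogeneity that grows with $\|\nabla F\|$, which we do not treat.

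**Why heterogeneity bounds must be known.** Apply Lemma 5 with $\mathcal H=\mathcal C$, $\mathcal H'=\mathcal C\setminus\{j\}$ and $\omega=\mathbf 1$. The detector is perfect in the first system, and the benign clients are identical in the second. The two errors sum to at least $c_j/(M-1)$, where $c_j$ is arbitrary. So if a protocol has zero floor under perfect detection at every heterogeneity level, one missed attacker can make its floor arbitrarily large.

**Limitations.** Theorem 1 concerns a new aggregation rule, not the unmodified G²uardFL. It becomes informative only after $\Omega((M/m)\ln M)$ rounds, and the server stores one vector per client. We do not claim that the lower-order terms or the behavior as $K/M\to1/2$ are optimal. Like (1), the theorem bounds stationarity and does not certify the absence of a backdoor. We report no experiments.

## 8. Related Work

**Detection-based Approaches.** Besides [1], MUDGUARD [9] relates the convergence of a sign-based method to the accuracy of its clustering. Yemini et al. [10] obtain exact convergence for strongly convex problems from stochastic trust observations that favor the truth. The majority vote in Corollary 2 follows their idea, whereas Theorem 1 needs no such hypothesis.

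Our two design goals are the consistency and robustness requirements of algorithms with predictions [11]. Predictions of faulty identities have been studied for Byzantine agreement [12, 13], where they affect round complexity and resilience. We are not aware of an earlier sharp optimization floor in terms of the errors of an arbitrary detector.

**Detection-free Approaches.** Tight floors under mean-square heterogeneity appear in [5, 6, 7], and client sampling is treated in [2, 3, 14]. For a common per-client bound, Peng et al. [4] show that the contraction constant of any robust aggregator is at least $\min\{\delta/(1-2\delta),1\}$. Our lower bounds adapt the indistinguishability arguments of [4, 7]. Chen et al. [15] study the cost of misjudging the number of attackers.

Program (2) is a minimum-distance estimator in the spirit of Donoho and Liu [16]. When $D_i=\tau=Q=0$, it is the weighted geometric median used in RFA [17], and our handling of malicious residuals extends the classical argument for that estimator [18]. The projection step resembles centered clipping [19]. Viewing a robust aggregate as an inexact gradient is also established [20]. Our additions are program (2), the comparison point that yields its sharp bound, and the resulting trade-offs.

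## 9. Conclusion

TrustFit turns any malicious-client detector into an FL method that converges, up to a floor, under arbitrary attacks. Detection errors determine the floor, and gradient noise does not contribute to it. Under per-client heterogeneity bounds, not knowing the detector's accuracy costs a factor of two. A failed detector costs a factor of two over ignoring it. Both factors are necessary.

## Appendix A. Proof of Theorem 1

### A.1 Proof of the Convergence Bound

We use four lemmas, proved in the following subsections. The first two are deterministic and hold for all $\omega$ simultaneously. This is why the detector may depend on the current reports.

Say that $(g_i)$ is *$N$-close to $\mu$* if the benign vectors can be written as $g_i=\mu+d_i+e_i$ with
$$\sum_{\mathcal H}(\|d_i\|-D_i)_+^2\le Q^2,\qquad \Big\|\sum_{\mathcal H}d_i\Big\|+\sum_{\mathcal H}\|e_i\|\le N.\tag{4}$$

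**Lemma 1.** *If $(g_i)$ is $N$-close to $\mu$, $\tau\ge0$ and $k=k(\omega)\le K$, then*
$$\|\operatorname{Fit}(\omega,\tau)-\mu\|\le\max\{\tau,2\Phi(\omega)-\tau\}+\frac{2(\sqrt{2k}\,Q+N)}{|\mathcal H|-k}.$$

**Lemma 2.** *If $(g_i)$ is $N$-close to $\mu$, then for every $\omega$ the safeguarded estimate $v$ satisfies*
$$\|v-\mu\|\le\Psi(\omega)+\frac{4\chi}{M}\Big(\sqrt{2\min\{k(\omega),K\}}\;Q+N\Big).$$

For the analysis, draw at the start of each phase the samples for every benign client's first $b$ reports. This defines the benign $g_i$ even in incomplete phases.

**Lemma 3.** *Let $\lambda EL\le1/2$. Then $(g_i)$ is $N_s$-close to $\nabla F(x_s)$, where $N_s$ is a function of $x_s$ and these samples, and*
$$\mathbb E[N_s^2\mid x_s]^{1/2}\le4\sqrt M\sigma+2\lambda ELM\Big(\|\nabla F(x_s)\|+\bar D+\Gamma+\frac\zeta{\sqrt E}\Big).$$

**Lemma 4.** *Each phase is complete with the same probability $\pi\ge1/2$. Completeness of phase $s$ is independent of $(x_s,N_s)$.*

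Let $\eta_s=\|v_s-\nabla F(x_s)\|$. In a complete phase, smoothness gives
$$2L\big(F(x_{s+1})-F(x_s)\big)\le-2\nabla F(x_s)^\top v_s+\|v_s\|^2=\eta_s^2-\|\nabla F(x_s)\|^2 .$$
In an incomplete phase the left side is zero. Since $\theta<1$, Lemma 3 applies. Lemmas 2 and 3 show by induction that all second moments below are finite.

Take expectations, sum over $s$, and use Lemma 4 together with $\|\nabla F(x)\|^2\le2L(F(x)-\inf F)$. This yields
$$\pi\sum_{s=1}^S\mathbb E\|\nabla F(x_s)\|^2+\mathbb E\|\nabla F(x_{S+1})\|^2\le2L\Delta+\pi\sum_{s=1}^S\mathbb E[\eta_s^2\mid\text{complete}].$$
Each $x_s$ is broadcast for at most $\ell$ rounds, and $1/2\le\pi\le1$. Hence
$$\mathcal G\le2\sqrt{L\Delta\ell/R}+\langle\eta^2\rangle^{1/2}.\tag{5}$$

The map $X\mapsto\langle X^2\rangle^{1/2}$ is an $L^2$ norm for a measure of total mass at most one. By Lemma 4, $\langle\|\nabla F(x)\|^2\rangle\le\mathcal G^2$. Minkowski's inequality and Lemmas 2–4 therefore give
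$$\langle\eta^2\rangle^{1/2}\le\bar\Psi+4\sqrt2\,\chi\Gamma\sqrt{\frac{\bar k}M}+\frac{\chi\sigma}{\sqrt M}\big(8\sqrt{\bar k}+16\big)+\theta\Big(\mathcal G+\bar D+\Gamma+\frac\zeta{\sqrt E}\Big).$$
Finally, $4\sqrt2\le6$ and $8\sqrt{\bar k}+16\le18\sqrt{1+\bar k}$. Substituting into (5) proves (3). ∎

### A.2 Proof of Lemma 1

Write $\Phi=\Phi(\omega)$ and
$$h=\sum_{\mathcal H}\omega_i,\qquad a=\sum_{\mathcal B}\omega_i,\qquad a'=\sum_{\mathcal H}(1-\omega_i).$$
Then $k=a+a'$ and $h-a=|\mathcal H|-k>0$. Let $(z,y)$ minimize (2), with residuals $r_i=g_i-z-y_i$. We compare it with a feasible point $(z^*,y^*)$ that nearly keeps the fitted malicious deviations.

*The comparison point.* For $i\in\mathcal B$, let $y_i^*$ be the projection of $y_i$ onto the centered ball of radius $D_i+\tau$. The constraint in (2), Cauchy–Schwarz and $\omega_i^2\le\omega_i$ give
$$u:=\sum_{\mathcal B}\omega_i\|y_i-y_i^*\|\le\sqrt a\,Q.\tag{6}$$

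Put $V=\sum_{\mathcal B}\omega_iy_i^*+\sum_{\mathcal H}\omega_id_i$. By (4) and the same use of Cauchy–Schwarz,
$$\begin{aligned}\|V\|&\le\sum_{\mathcal B}\omega_i(D_i+\tau)+\sum_{\mathcal H}(1-\omega_i)\|d_i\|+\Big\|\sum_{\mathcal H}d_i\Big\|\\&\le(h-a)\Phi+a\tau+\sqrt{a'}\,Q+\Big\|\sum_{\mathcal H}d_i\Big\|.\end{aligned}$$
Let $w$ be the projection of $V/h$ onto the centered ball of radius $\tau$. Then
$$\|V-hw\|=(\|V\|-h\tau)_+\le(h-a)(\Phi-\tau)_++\sqrt{a'}\,Q+\Big\|\sum_{\mathcal H}d_i\Big\|.\tag{7}$$

Set $z^*=\mu+w$, and $y_i^*=d_i-w$ for $i\in\mathcal H$. Malicious indices contribute nothing to the constraint in (2). Benign indices contribute at most $Q^2$ in total, by (4) and $\|w\|\le\tau$. So $(z^*,y^*)$ is feasible. Its benign residuals are the $e_i$, and $\sum_i\omega_iy_i^*=V-hw$.

*Two inequalities.* Define
$$X=\sum_{\mathcal H}\omega_i\|r_i\|+\Big\|\sum_{\mathcal C}\omega_iy_i\Big\|,\qquad Y=\sum_{\mathcal H}\|e_i\|+\|V-hw\|+u .$$
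For $i\in\mathcal B$, whatever the value of $g_i$,
$$\|g_i-z^*-y_i^*\|\le\|r_i\|+\|z-z^*\|+\|y_i-y_i^*\|.$$
Compare the two objective values and cancel $\sum_{\mathcal B}\omega_i\|r_i\|$. Optimality of $(z,y)$ gives
$$X\le Y+a\|z-z^*\|.\tag{8}$$

For $i\in\mathcal H$ we have $z-z^*=e_i-r_i+y_i^*-y_i$. Summing with weights $\omega_i$,
$$h(z-z^*)=\sum_{\mathcal H}\omega_i(e_i-r_i)+(V-hw)-\sum_{\mathcal C}\omega_iy_i+\sum_{\mathcal B}\omega_i(y_i-y_i^*).$$
Therefore
$$h\|z-z^*\|\le X+Y.\tag{9}$$

*Conclusion.* Inequalities (8) and (9) imply $(h-a)\|z-z^*\|\le2Y$. By (4), (6), (7) and $\sqrt a+\sqrt{a'}\le\sqrt{2k}$,
$$Y\le(h-a)(\Phi-\tau)_++\sqrt{2k}\,Q+N .$$
The lemma follows from $\|z-\mu\|\le\tau+\|z-z^*\|$ and $\tau+2(\Phi-\tau)_+=\max\{\tau,2\Phi-\tau\}$. ∎

### A.3 Proof of Lemma 2

Let $\nu=2N/(M-2K)$. We have $k(\mathbf 1)=|\mathcal B|\le K$ and $\Phi(\mathbf 1)\le\Phi_K$. Lemma 1 with $\tau=\Phi_K$ thus gives $\|z_0-\mu\|\le\rho+\nu$.

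Let $\Pi$ be the projection onto the ball of radius $\rho$ around $z_0$. Then $\|\Pi\mu-\mu\|\le\nu$. Since $\Pi$ is non-expansive,
$$\|v-\mu\|\le\|\Pi z_1-\Pi\mu\|+\nu\le\|z_1-\mu\|+\nu .$$
If $k(\omega)\le K$, the claim follows by applying Lemma 1 to $z_1$. Otherwise,
$$\|v-\mu\|\le\|v-z_0\|+\|z_0-\mu\|\le2\rho+\nu=2\Phi_K+\frac{4\sqrt{2K}\,Q+2N}{M-2K},$$
which also implies the claim. ∎

### A.4 Proof of Lemma 3

Condition on $x=x_s$, and write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

*Local training.* One local run of client $i$ has $W^0=x$ and $W^t=W^{t-1}-\lambda(\nabla F_i(W^{t-1})+n_t)$. The $n_t$ are martingale differences with $\mathbb E\|n_t\|^2\le\zeta^2$. The finite number $A=\max_{t\le E}\|W^t-x\|_{L^2}$ satisfies
$$A\le\lambda E\|\nabla F_i(x)\|+\lambda ELA+\lambda\sqrt E\,\zeta .$$
Hence $A\le2\lambda E(\|\nabla F_i(x)\|+\zeta/\sqrt E)$.

Averaging $b$ runs gives $g_i=\nabla F_i(x)+\xi_i+\beta_i$. Here $\xi_i$ averages the $bE$ noise terms, and $\beta_i$ averages the differences $\nabla F_i(W^{t-1})-\nabla F_i(x)$. The $\xi_i$ are independent and centered, with $\|\xi_i\|_{L^2}\le\sigma$. Also $\|\beta_i\|_{L^2}\le LA$.

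Assumption 3 and Cauchy–Schwarz give $\sum_{\mathcal H}\|\nabla F_i(x)\|\le M(\|\nabla F(x)\|+\bar D+\Gamma)$. Consequently
$$\sum_{\mathcal H}\|\beta_i\|_{L^2}\le2\lambda ELM\big(\|\nabla F(x)\|+\bar D+\Gamma+\zeta/\sqrt E\big).\tag{10}$$

*Noise beyond the budget.* Define
$$f(\xi)=\min\Big\{\sum_{\mathcal H}\|\xi_i-\xi_i'\|\ :\ \sum_{\mathcal H}\|\xi_i'\|^2\le2M\sigma^2\Big\}.$$
Replacing $\xi_i$ by an independent copy $\tilde\xi_i$ changes $f$ by at most $\|\xi_i-\tilde\xi_i\|$. The Efron–Stein inequality gives
$$\operatorname{Var}f\le\tfrac12\sum_{\mathcal H}\mathbb E\|\xi_i-\tilde\xi_i\|^2\le M\sigma^2 .$$
By Markov's inequality, $\Pr(f>0)\le1/2$; if $\sigma=0$, then $f=0$ almost surely. Cauchy–Schwarz now gives $(\mathbb Ef)^2\le\mathbb Ef^2/2$. Thus $\mathbb Ef^2\le2\operatorname{Var}f\le2M\sigma^2$.

*The decomposition.* Let $\xi'$ attain the minimum, and set
$$d_i=\nabla F_i(x)-\nabla F(x)+\xi_i',\qquad e_i=\xi_i-\xi_i'+\beta_i .$$
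Assumption 3 and the triangle inequality in $\mathbb R^{|\mathcal H|}$ give the first condition in (4). Since $\sum_{\mathcal H}d_i=\sum_{\mathcal H}\xi_i'$, the second holds with
$$N_s=\Big\|\sum_{\mathcal H}\xi_i\Big\|+2f(\xi)+\sum_{\mathcal H}\|\beta_i\|.$$
The first two terms together have $L^2$ norm at most $(1+2\sqrt2)\sqrt M\sigma\le4\sqrt M\sigma$. Adding (10) proves the lemma. ∎

### A.5 Proof of Lemma 4

The number $Z$ of selections of a given client in a phase is binomial with parameters $\ell$ and $m/M$. Hence
$$\Pr(Z\le b-1)\le2^{b-1}\,\mathbb E\,2^{-Z}\le2^{b-1}e^{-m\ell/(2M)}\le\frac{2^{b-1}e^{-b}}{M}\le\frac1{2M}.$$
A union bound gives $\pi\ge1/2$. Completeness depends only on the cohorts of the phase. These are independent of the earlier history and of the benign samples. ∎

## Appendix B. Proofs of the Corollaries

### B.1 Proof of Corollary 1

We have $\ell\le3(M/m)(b+\ln M)$. For $b=b_\kappa$, this gives
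$$\frac{L\Delta\ell}R\le3\big(\sqrt{1+\kappa}\,\epsilon_1+\epsilon_2\big),\qquad \frac{\chi^2\zeta^2}{MbE}\le\frac{\epsilon_1}{\sqrt{1+\kappa}}.\tag{11}$$
Part (a) follows from (3) with $\kappa=K\ge\bar k$.

For (b), (3) and (11) give $\mathcal G^2=O(\bar\Psi^2+\epsilon_1+\epsilon_2+\bar k\epsilon_1)$. In both cases of its definition,
$$\Psi(\omega)\ge\min\{k(\omega),K\}\,D_{\min}/M.$$
Hence $\bar k\le M\bar\Psi/D_{\min}$, and so $\bar k\epsilon_1\le\bar\Psi^2+M^2\epsilon_1^2/D_{\min}^2$. ∎

### B.2 Proof of Corollary 2

Condition on cohorts for which the phase is complete. By the Azuma–Hoeffding inequality, a given client's vote is wrong or tied with probability at most $e^{-2\gamma^2b}\le1/(MR)$. Since $\Psi(\mathbf 1_{\mathcal H})=0$, we obtain $\bar k\le1/R$ and $\bar\Psi^2\le4\Phi_K^2/R$.

As $b\ge b_0$, the second bound in (11) holds with $\kappa=0$. The first gains a term $O(L\Delta M\ln(3MR)/(m\gamma^2R))$. Substituting into (3) completes the proof. ∎

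## Appendix C. Proof of Theorem 2

**Lemma 5.** *Let $\mathcal H,\mathcal H'$ have size at least $M-K$, and put $I=\mathcal H\cap\mathcal H'$. Choose $c_i\ge0$ on their symmetric difference, and set*
$$\alpha=\frac1{|I|}\sum_{\mathcal H\setminus\mathcal H'}c_i,\qquad \alpha'=\frac1{|I|}\sum_{\mathcal H'\setminus\mathcal H}c_i .$$
*There are two noiseless $L$-smooth quadratic systems, with benign sets $\mathcal H$ and $\mathcal H'$, in which the benign deviations $|F_i'-F'|$ equal $c_i$ outside $I$. On $I$ they equal $\alpha$ in the first system and $\alpha'$ in the second. For any common constant trust vector, every protocol has $\mathcal E+\mathcal E'\ge\alpha+\alpha'$.*

*Proof.* The set $I$ is nonempty because $K<M/2$. Let $F_i(x)=(Lx-p_i)^2/(2L)$, where
$$p_i=\begin{cases}\alpha+c_i,&i\in\mathcal H\setminus\mathcal H',\\-\alpha'-c_i,&i\in\mathcal H'\setminus\mathcal H,\\0,&\text{otherwise.}\end{cases}$$
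The mean of the $p_i$ is $\alpha$ over $\mathcal H$ and $-\alpha'$ over $\mathcal H'$. The two global gradients are therefore $Lx-\alpha$ and $Lx+\alpha'$, and the deviations are as claimed. With $G^0=0$, any $\Delta\ge\max\{\alpha,\alpha'\}^2/(2L)$ is valid for both systems.

In both systems, let every client follow the protocol on $F_i$. The output $\hat G$ then has the same distribution in both. Pointwise,
$$|L\hat G-\alpha|+|L\hat G+\alpha'|\ge\alpha+\alpha' .$$
Taking $L^2$ norms proves the claim. ∎

We now prove the four parts. In (a)–(c), take $c_i=D_i$. Assumption 3 then holds with $\Gamma=0$ whenever $D_i\ge\max\{\alpha,\alpha'\}$ on $I$.

**(a)** In both systems, $k(\omega)=|\mathcal H\setminus\mathcal H'|\le K$ and the denominator of $\Phi(\omega)$ is $|I|$. Hence $\Phi=(\alpha+\alpha')/2$. On $I$ we have $D_i\ge\alpha+\alpha'$, so Assumption 3 holds. Lemma 5 gives $\mathcal E+\mathcal E'\ge2\Phi$.

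**(b)** Choose a set $U$ of $K$ clients and a client $j\notin U$. Let $D_i=0$ on $U$ and $D_i=D>0$ elsewhere. Take $\omega=\mathbf 1$, $\mathcal H=\mathcal C\setminus U$ and $\mathcal H'=\mathcal C\setminus\{j\}$.

The first system has $k(\omega)=K$ and $\Phi(\omega)=0$. The second has $k(\omega)=1$ and $\Phi=D/(2K-1)$. Also $|I|=K$, $\alpha=D/K\le D$ and $\alpha'=0$. Lemma 5 gives
$$\mathcal E+\mathcal E'\ge D/K=(2-1/K)\Phi.$$

**(c)** Let $\mathcal H,\mathcal H'$ be the complements of two disjoint sets of size $K$, and take $\omega=\mathbf 1_{\mathcal H}$. Then
$$\alpha=\alpha'=\frac{KD}{M-2K}=\Phi_K\le D.$$
Lemma 5 gives $\mathcal E+\mathcal E'\ge2\Phi_K$.

**(d)** Let $\mathcal H,\mathcal H'$ be the complements of two disjoint sets of size $k$. Take $\omega=(\mathbf 1_{\mathcal H}+\mathbf 1_{\mathcal H'})/2$ and $c_i=c=\Gamma\sqrt{M/(2k)}$. Then $k(\omega)=k$ in both systems, and
$$\alpha=\alpha'=\frac{kc}{M-2k}\ge\Gamma\sqrt{\frac k{2M}}.$$
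In either system, the squared benign deviations sum to
$$kc^2+(M-2k)\alpha^2=kc^2\Big(1+\frac{k}{M-2k}\Big)\le M\Gamma^2 .$$
So Assumption 3 holds, and Lemma 5 gives $\max\{\mathcal E,\mathcal E'\}\ge\alpha$. ∎
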